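\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bQ{\mathbb Q}
\def\bR{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Lower bounds for matrices with row sparsity:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klopp and Tsybakov proved a minimax lower bound in the $\|\cdot\|_{2,p}$-(quasi)norm for estimating a matrix with sparse rows in Gaussian noise. We derive it from the Cauchy--Schwarz inequality and the convexity of the exponential function. No packing set, counting argument or Fano-type inequality is needed. The proof covers hard and soft sparsity, and its constants do not depend on $p$.
\end{abstract}

\section{Introduction}
In sparse estimation, not knowing where the large coefficients lie costs a logarithmic factor in the risk. The usual way to show that this cost is unavoidable is to construct many well separated sparsity patterns and to prove that no test can tell them apart. This note gives a more direct argument for matrices with sparse rows.

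We observe an $n_1\times n_2$ matrix $Y=(y_{ij})$ with
\begin{equation}\label{model}
y_{ij}=a_{ij}+\xi_{ij},\qquad 1\le i\le n_1,\quad 1\le j\le n_2,
\end{equation}
where $A=(a_{ij})$ is unknown and the $\xi_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$. Under hard sparsity, no row of $A$ has more than $s$ non-zero entries. Under soft sparsity, the rows lie in an $l_q$-ball with $0<q<2$.

The main result of Klopp and Tsybakov \cite[Theorem 1]{KT} is a lower bound of order $\sigma^2n_1^{2/p}s\log(en_2/s)$ on the squared $\|\cdot\|_{2,p}$-error under hard sparsity, for every $p>0$. Their proof has three parts. A selection lemma, obtained from the Varshamov--Gilbert bound, Stirling's formula and a case analysis in $s$, provides a packing. A second lemma turns Hamming separation into separation in $\|\cdot\|_{2,p}$. A theorem on testing many hypotheses \cite[Theorem 2.5]{Tsybakov} then gives the bound.

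The case $n_1=1$ is the classical problem of estimating a sparse vector \cite{DJ_balls,BM}. There are quicker ways to build sparse packings, by random sampling \cite[Lemma 4.14]{RH} or from codes over a large alphabet (see, e.g., \cite{LZY} and \cite[Lemma D.1]{LK}). Such constructions shorten the first part of the proof and leave the other two in place. Duchi and Wainwright \cite{DW} avoid the packing for sparse vectors, but still count the points of a Hamming ball and apply a version of Fano's inequality.

The proof given here needs none of the three parts. We cut each row into $s$ blocks and put in each block one spike of random position and random height. The Cauchy--Schwarz inequality bounds from below the expected \emph{logarithm} of the error in a block. Since every power mean dominates the geometric mean, averaging these logarithms gives the theorem for all $p$ at once, in probability and in expectation.

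Two of the ingredients are borrowed. The prior with one spike per block is the independent blocks prior of \cite[Chapter 8]{Johnstone}, used also in \cite{ACR}; treating a product prior one factor at a time is the idea of Assouad's lemma \cite{Assouad}. Bounds that combine the second moment of a likelihood ratio with a small ball probability appear in Chen, Guntuboyina and Zhang \cite{CGZ} and, through H\"older's inequality, in Esposito, Vandenbroucque and Gastpar \cite{EVG}; see also \cite{XR}. Our contribution is to apply them to the logarithm of the error, with a continuous spike height. This removes the combinatorics, and it also removes the factor $64^{-2/p}$ that the proof in \cite{KT} leaves in the constant.

Section \ref{notations} fixes the notation. Section \ref{low_bound} contains the lower bounds, Theorems \ref{thm_hard} and \ref{thm_soft}. Section \ref{minimax} records that they are sharp for $p\le 2$. The proof of the main result consists of the argument following Theorem \ref{thm_hard} and Appendix \ref{proof_lemma}.

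\subsection{Definitions and notation}\label{notations}
We write $\|\cdot\|_2$ for the Euclidean norm of a vector or of the entries of a matrix, and $A_{i\cdot}$ for the $i$th row of $A$. For $p>0$, set
\[
\|A\|_{2,p}=\Big(\sum_{i=1}^{n_1}\|A_{i\cdot}\|_2^p\Big)^{1/p}.
\]
For an integer $1\le s\le n_2$, the class $\mathcal A(s)=\mathcal A(0,s)$ consists of the matrices in $\bR^{n_1\times n_2}$ with at most $s$ non-zero entries per row. For $0<q<2$ and real $s>0$,
\[
\mathcal A(q,s)=\Big\{A\in\bR^{n_1\times n_2}:\ \sum_{j=1}^{n_2}|a_{ij}|^q\le s\ \text{ for all } i\Big\}.
\]
The symbols $\bP_A$ and $\bE_A$ refer to model \eqref{model}, and $\inf_{\hat A}$ runs over all measurable functions of $Y$ with values in $\bR^{n_1\times n_2}$. Minimum and maximum are written $\wedge$ and $\vee$, the integer part is $\lfloor\cdot\rfloor$, and $\log_+x=0\vee\log x$. Our bounds involve the constants
\[
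C_\beta=\tfrac19\,e^{-10/(1-\beta)},\qquad 0\le\beta<1,
\]
which we have not tried to optimize.

\section{Lower bounds}\label{low_bound}
We begin with hard sparsity. Taking, say, $\beta=1/2$ in the next statement gives Theorem 1 of \cite{KT}, where it is also assumed that $n_1,n_2\ge2$ and $s\le n_2/2$.

\begin{theorem}\label{thm_hard}
Let $n_1\ge1$ and $1\le s\le n_2$ be integers, and let $p>0$ and $0<\beta<1$. Then, in model \eqref{model},
\begin{itemize}
\item[(i)]
\[
\inf_{\hat A}\sup_{A\in\mathcal A(s)}\bP_A\Big\{\|\hat A-A\|_{2,p}^2\ge C_\beta\,\sigma^2\,n_1^{2/p}\,s\log\Big(\frac{en_2}{s}\Big)\Big\}\ge\beta;
\]
\item[(ii)]
\[
\inf_{\hat A}\sup_{A\in\mathcal A(s)}\bE_A\|\hat A-A\|_{2,p}^2\ge C_0\,\sigma^2\,n_1^{2/p}\,s\log\Big(\frac{en_2}{s}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $k=s$ and $h=\sigma\sqrt{\log(en_2/s)}$. We shall use only that $k$ is an integer, $h>0$, and
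\begin{equation}\label{condition}
1\le k\le n_2,\qquad h^2\le\sigma^2\log(en_2/k).
\end{equation}
In each row, fix $k$ disjoint blocks of $d=\lfloor n_2/k\rfloor$ entries, and put $\delta=h/3$. Draw $A$ at random as follows. Independently in each block, choose one entry uniformly and give it an independent value, uniform on $[2\delta,3\delta]$. All other entries are zero, so $A\in\mathcal A(k)$. Let $\bP$ and $\bE$ refer to the resulting joint law of $(A,Y)$.

Fix an estimator $\hat A$. Let $\theta_{ib},\hat\theta_{ib}\in\bR^d$ be the $b$th blocks in row $i$ of $A$ and $\hat A$, and set
\[
W_{ib}=\log_+\frac{\delta}{\|\hat\theta_{ib}-\theta_{ib}\|_2}.
\]
Appendix \ref{proof_lemma} obtains the following bound from the Cauchy--Schwarz inequality.

\begin{lemma}\label{lemma_block}
Under \eqref{condition}, $\bE W_{ib}\le5$ for all $i$ and $b$.
\end{lemma}

Let $W_i$ be the average of the $W_{ib}$ over $b$, and $\overline W$ the average of the $W_i$ over $i$. By convexity of the exponential function,
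\[
\|\hat A_{i\cdot}-A_{i\cdot}\|_2^2\ge\delta^2\sum_{b=1}^k e^{-2W_{ib}}\ge k\delta^2e^{-2W_i},
\]
and, for the same reason,
\[
\|\hat A-A\|_{2,p}^2\ge k\delta^2\Big(\sum_{i=1}^{n_1}e^{-pW_i}\Big)^{2/p}\ge n_1^{2/p}\,k\delta^2\,e^{-2\overline W}.
\]
Now $\overline W\ge0$ and $\bE\overline W\le5$. Markov's inequality gives $\bP\{\overline W\le5/(1-\beta)\}\ge\beta$, and Jensen's inequality gives $\bE e^{-2\overline W}\ge e^{-10}$. Hence
\begin{equation}\label{bayes}
\bP\big\{\|\hat A-A\|_{2,p}^2\ge C_\beta\, n_1^{2/p}kh^2\big\}\ge\beta,
\qquad
\bE\|\hat A-A\|_{2,p}^2\ge C_0\,n_1^{2/p}kh^2.
\end{equation}
A supremum over $A$ is at least the average over $A$, so (i) and (ii) follow.
\end{proof}

The random height is what makes the constants independent of $p$. Suppose instead that every row has exactly $s$ non-zero entries, all equal to a known $a>0$, as in the packing of \cite{KT}. Estimate each row by putting $a$ at the positions of its $s$ largest observations and zero elsewhere. The rows are recovered exactly with probability at least $\binom{n_2}{s}^{-1}$ each, independently. For large $n_1$, some row is therefore recovered with probability close to one. On this event,
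\[
n_1^{-2/p}\|\hat A-A\|_{2,p}^2\le 2sa^2(1-1/n_1)^{2/p}\longrightarrow0\qquad\text{as }p\to0.
\]
So no family of such matrices yields (i) uniformly in $p$.

We now pass to soft sparsity. For $0<q<2$ and $s>0$, let
\begin{equation}\label{rate_q}
\eta_q(s)=\Big(s\Big[\sigma^2\log\Big(1+\frac{\sigma^qn_2}{s}\Big)\Big]^{1-q/2}\Big)\wedge s^{2/q}\wedge\big(n_2\sigma^2\big).
\end{equation}
The next theorem is \eqref{bayes} with another choice of $k$ and $h$, given in Appendix \ref{proof_soft}.

\begin{theorem}\label{thm_soft}
Let $n_1,n_2\ge1$, $0<q<2$, $s>0$, $p>0$ and $0<\beta<1$. Then, in model \eqref{model},
\begin{itemize}
\item[(i)]
\[
\inf_{\hat A}\sup_{A\in\mathcal A(q,s)}\bP_A\Big\{\|\hat A-A\|_{2,p}^2\ge\tfrac12C_\beta\,n_1^{2/p}\,\eta_q(s)\Big\}\ge\beta;
\]
\item[(ii)]
\[
\inf_{\hat A}\sup_{A\in\mathcal A(q,s)}\bE_A\|\hat A-A\|_{2,p}^2\ge\tfrac12C_0\,n_1^{2/p}\,\eta_q(s).
\]
\end{itemize}
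\end{theorem}

The case $p=2$ is Theorem 2 of \cite{KT}, up to a misprint: the arXiv version of that paper has $\vee$ where \eqref{rate_q} has $\wedge$. The statement with $\vee$ fails for large $s$, because the estimator $Y$ has risk $n_1n_2\sigma^2$ whatever $s$ is. The minimum is the correct rate, as the next section confirms.

\section{Minimax rates of convergence}\label{minimax}
Extend \eqref{rate_q} to hard sparsity by setting $\eta_0(s)=\sigma^2s\log(en_2/s)$. As observed in \cite{KT}, for $p\le2$ the lower bounds are attained by estimating the rows one at a time.

\begin{Corollary}\label{cor_rates}
Let $0<p\le2$, $0\le q<2$ and $s>0$, with $s\in\{1,\dots,n_2\}$ if $q=0$. Then, in model \eqref{model},
\[
\tfrac12C_0\,n_1^{2/p}\eta_q(s)\le\inf_{\hat A}\sup_{A\in\mathcal A(q,s)}\bE_A\|\hat A-A\|_{2,p}^2\le4\,n_1^{2/p}\eta_q(s).
\]
\end{Corollary}

The upper bound is a classical soft thresholding calculation \cite{DJ_ideal,Johnstone}, which we reproduce in Appendix \ref{proof_cor}. The estimator used there depends on $q$, $s$ and $\sigma$. For adaptive estimation and sub-Gaussian noise, see the oracle inequality in \cite[Theorem 3]{KT}, which we neither use nor reprove.

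\appendix

\section{Proof of Lemma \ref{lemma_block}}\label{proof_lemma}
Fix a block, drop the indices $i,b$, and let $Z\in\bR^d$ be the part of $Y$ in this block. Let $\bQ$ be the law of $(A,Y)$ when $A$ is drawn as before but $\theta$ is left out of the observations, so that $Z$ is pure noise. Under $\bQ$, the matrix $Y$ is independent of $\theta$, and hence so is $\hat\theta$. The likelihood ratio is
\[
L=\frac{d\bP}{d\bQ}=\exp\Big(\frac{2\langle Z,\theta\rangle-\|\theta\|_2^2}{2\sigma^2}\Big).
\]
Since $\|\theta\|_2\le h$, condition \eqref{condition} gives
\[
\bE_{\bQ}L^2=\bE_{\bQ}\,e^{\|\theta\|_2^2/\sigma^2}\le en_2/k\le2ed.
\]

The vector $\theta$ is uniform on a union of $d$ segments of length $\delta$, one on each coordinate axis, at distance more than $2\delta$ from one another. For $t\ge0$, a ball of radius $\delta e^{-t}$ meets at most one of them, in a piece of length at most $2\delta e^{-t}$. Conditioning on $\hat\theta$ and centring the ball there, we get $\bQ\{W>t\}\le2e^{-t}/d$. Thus
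\[
\bE_{\bQ}W^2=\int_0^\infty2t\,\bQ\{W>t\}\,dt\le\frac4d.
\]
By the Cauchy--Schwarz inequality,
\[
\bE W=\bE_{\bQ}(LW)\le\sqrt{2ed\cdot4/d}=\sqrt{8e}<5.
\]

\section{Proof of Theorem \ref{thm_soft}}\label{proof_soft}
Dividing $Y$ by $\sigma$ and $s$ by $\sigma^q$, we may assume that $\sigma=1$. Set
\[
\ell=\log(1+n_2/s),\qquad h=s^{1/q}\wedge\sqrt{1\vee\ell},\qquad k=n_2\wedge\lfloor sh^{-q}\rfloor.
\]
Since $h^q\le s$, we have $1\le k\le n_2$. The second inequality in \eqref{condition} is clear if $h\le1$. If $h>1$, then $k\le s$, so
\[
h^2\le\ell\le\log(1+n_2/k)\le\log(en_2/k).
\]
Hence \eqref{bayes} holds. The random matrix there has $k$ non-zero entries per row, all in $[0,h]$, and $kh^q\le s$. It therefore lies in $\mathcal A(q,s)$.

It remains to check that $kh^2\ge\eta_q(s)/2$. If $h=s^{1/q}$, then $kh^2=s^{2/q}$. Otherwise $h^2=1\vee\ell$, and the bound $\lfloor x\rfloor\ge x/2$ for $x\ge1$ gives
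\[
kh^2\ge(n_2h^2)\wedge\big(sh^{2-q}/2\big)\ge n_2\wedge\big(s\ell^{1-q/2}/2\big).
\]

\section{Proof of Corollary \ref{cor_rates}}\label{proof_cor}
Theorems \ref{thm_hard} and \ref{thm_soft} give the lower bound. For the upper bound, assume again that $\sigma=1$ and put $\ell=\log(1+n_2/s)$. By H\"older's inequality, $\|\cdot\|_{2,p}^2\le n_1^{2/p-1}\|\cdot\|_2^2$. It thus suffices to estimate one row $v$ with squared Euclidean risk at most $4\eta_q(s)$.

For $y\sim\mathcal N(\mu,1)$ and $\lambda=\sqrt{2\ell}$, let $r(\mu)$ be the mean squared error of the estimator $\mathrm{sign}(y)\,((|y|-\lambda)\vee0)$. The function $r$ is even, tends to $1+\lambda^2$ at infinity, and satisfies $r'(\mu)=2\mu\,\bP\{|y|\le\lambda\}\in[0,2\mu]$ for $\mu\ge0$. Therefore $r(\mu)\le r(0)+\big(\mu^2\wedge(1+2\ell)\big)$. With $\varphi$ the standard normal density,
\[
r(0)=2\int_0^\infty u^2\varphi(u+\lambda)\,du\le e^{-\lambda^2/2}\le s/n_2.
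\]
Thresholding each entry of the row thus has risk at most
\[
s+\sum_{j=1}^{n_2}\big(v_j^2\wedge(1+2\ell)\big)\le s+s(1+2\ell)^{1-q/2}.
\]
For $q=0$, this is at most $4s\log(en_2/s)$, as required.

Let $q>0$. The zero estimator has risk at most $s^{2/q}$, and the observed row has risk $n_2$. If $\ell\ge1$, thresholding has risk at most $4s\ell^{1-q/2}$. If $\ell<1$, concavity of the logarithm gives $\ell\ge n_2/(2s)$, so the observed row has risk $n_2\le2s\ell^{1-q/2}$. In both cases, one of the three estimators has maximal risk at most $4\eta_q(s)$.

\end{document}
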